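# ON THE CAUSAL CONSISTENCY OF SEQUENTIALLY NORMALIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We ask whether the Sequentially Normalized Least Squares (SNLS) criterion [1] can tell a cause from its effect. We obtain: (i) a formula showing that SNLS ranks Markov equivalent graphs by the kurtosis of their residuals, (ii) a necessary and sufficient condition on the noise for SNLS to identify the whole causal graph, and the mirror-image condition for Predictive Least Squares (PLS), and (iii) the asymptotically exact kurtosis at which SNLS can lose even the equivalence class, together with a remedy.

Let $\mathbf z_1,\mathbf z_2,\ldots$ be independent copies of a vector $Z=(Z_1,\ldots,Z_q)$, $q\ge2$, with a density, finite fourth moments and covariance matrix $\boldsymbol\Sigma$. For a directed acyclic graph (DAG) $G$ on $\{1,\ldots,q\}$, write $\gamma_j(G)$ for the parents of $j$ and $|G|$ for the number of edges. From Section 4 on, the data come from the structural model

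$$Z_j=\mu_j+\sum_{i\in\gamma_j(G_*)}\beta_{ji}Z_i+\sigma_js_j,\qquad \sigma_j>0, \tag{1}$$

where the $s_j$ are independent, with mean zero, variance one and excess kurtosis $\kappa_j=Es_j^4-3\ge-2$. The task is to recover $G_*$.

Two DAGs are *Markov equivalent* if they entail the same conditional independences. This happens exactly when they have the same adjacencies and the same v-structures, that is, triples $a\to c\leftarrow b$ with $a,b$ nonadjacent [2]. The Gaussian BIC is constant on each equivalence class $[G]$, so it cannot separate $Z_1\to Z_2$ from $Z_2\to Z_1$. Other limits of Gaussian scoring are discussed in [3].

SNLS is also built from Gaussian least squares. For subset selection, Schmidt and Roos [4] proved it consistent by reducing it to BIC, and normality was later removed in [5]. One would therefore expect SNLS to be blind to direction too. However, Theorem 2 of [4] contains a misspecification term of order $\ln n$. In subset selection that term is harmless, because a model that omits a relevant covariate loses at order $n$. A regression run against the causal direction is generally misspecified, yet its graph can tie with the true one at order $n$. The term then decides the comparison.

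## 2. SEQUENTIALLY NORMALIZED LEAST SQUARES FOR GRAPHS

Model (1) is identifiable when the noise is non-Gaussian [6], and there are scores designed to exploit this by measuring non-Gaussianity [7, 8, 9]. Sequential codes based on neural networks have been observed to recover causal directions in experiments [10]. Our concern is with the unmodified least squares criteria, for which we know of no earlier result of this kind.

Fix $m\ge q$. To regress variable $j$ on a set $\gamma\not\ni j$, put $y_t=z_{tj}$, let $\mathbf x_t$ consist of a one followed by the $z_{ti}$, $i\in\gamma$, and let $k=|\gamma|+1$. Let $\hat{\boldsymbol\beta}_t$ and $t\hat\sigma_t^2$ be the least squares estimate and residual sum of squares for the first $t$ observations. Define

$$\mathbf J_t=\sum_{i\le t}\mathbf x_i\mathbf x_i',\qquad c_t=\mathbf x_t'\mathbf J_{t-1}^{-1}\mathbf x_t,\qquad e_t=y_t-\mathbf x_t'\hat{\boldsymbol\beta}_{t-1},\qquad \hat e_t=\frac{e_t}{1+c_t}.$$

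Let $\hat\tau_n$ and $\tilde\tau_n$ be the averages of $\hat e_t^2$ and $e_t^2$ over $m<t\le n$. The criteria are

$$\begin{aligned}
\mathrm{SNLS}(j,\gamma)&=\tfrac{n-m}2\ln(2\pi e\hat\tau_n)+\ln\frac{|\mathbf J_n|}{|\mathbf J_m|}+\tfrac12\ln n,\\
\mathrm{PLS}(j,\gamma)&=\tfrac{n-m}2\ln(2\pi e\tilde\tau_n)+\tfrac12\ln n,\\
\mathrm{BIC}(j,\gamma)&=\tfrac{n-m}2\ln(2\pi e\hat\sigma_n^2)+\tfrac{k+1}2\ln n .
\end{aligned}$$

The first is the form in [4, Prop. 1], less a bounded term that affects none of our results. The second is the criterion of [11, 12] on the scale of code lengths. The score of a graph is the sum of the scores of the pairs $(j,\gamma_j(G))$. A change of units shifts all graph scores equally, so nothing below relies on the scales of the variables.

Let $H_\gamma$ be the span of the centred variables $Z_i-EZ_i$, $i\in\gamma$, with covariance as inner product. For orthonormal $u,v$ put

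$$\kappa(u)=Eu^4-3,\qquad C(u,v)=Eu^2v^2-1 .$$

Let $u$ be the population residual of $Z_j$ on $Z_\gamma$, scaled to unit variance. With $\boldsymbol\Lambda=E\mathbf x\mathbf x'$ and any orthonormal basis $(v_i)$ of $H_\gamma$, we have $\mathbf x'\boldsymbol\Lambda^{-1}\mathbf x=1+\sum_iv_i^2$. Set

$$K(j,\gamma)=E[u^2\,\mathbf x'\boldsymbol\Lambda^{-1}\mathbf x]-k=\sum_iC(u,v_i). \tag{2}$$

The next statement is a random-design version of [4, Thm. 2] and [12, Thm. 4.1.1]. We prove it because our covariates may be unbounded.

**Proposition 1** *Almost surely,*

$$\begin{aligned}
\mathrm{SNLS}(j,\gamma)&=\mathrm{BIC}(j,\gamma)-\tfrac12K(j,\gamma)\ln n+o(\ln n),\\
\mathrm{PLS}(j,\gamma)&=\mathrm{BIC}(j,\gamma)+\tfrac12K(j,\gamma)\ln n+o(\ln n).
\end{aligned}$$

*Proof.* Let $r_t=y_t-\mathbf x_t'\boldsymbol\beta$ be the population residual, $\sigma^2=Er_t^2>0$ and $\ell_t=\mathbf x_t'\boldsymbol\Lambda^{-1}\mathbf x_t$. The strong law gives $\mathbf J_t/t\to\boldsymbol\Lambda$, $\hat{\boldsymbol\beta}_t\to\boldsymbol\beta$, $\hat\sigma_t^2\to\sigma^2$ and $\ell_t/t\to0$. Hence $tc_t=(1+o(1))\ell_t$ and $c_t\to0$, and for $i=1,2$,

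$$\frac{tc_te_t^2}{(1+c_t)^i}=\ell_tr_t^2+o(1)\,\ell_t(r_t^2+\|\mathbf x_t\|^2).$$

The sequences $\ell_tr_t^2$ and $\ell_t(r_t^2+\|\mathbf x_t\|^2)$ are i.i.d. and integrable. So the arithmetic means of the left side tend to $\sigma^2(k+K)$, and summation by parts gives

$$\sum_{t=m+1}^n\frac{c_te_t^2}{(1+c_t)^i}=\sigma^2(k+K)\ln n+o(\ln n).$$

Now write

$$\hat e_t^2=\frac{e_t^2}{1+c_t}-\frac{c_te_t^2}{(1+c_t)^2},\qquad e_t^2=\frac{e_t^2}{1+c_t}+\frac{c_te_t^2}{1+c_t},$$

and use the identity $\sum_{m<t\le n}e_t^2/(1+c_t)=n\hat\sigma_n^2-m\hat\sigma_m^2$ [12, Thm. 2.1]. It follows that $\ln\hat\tau_n$ and $\ln\tilde\tau_n$ equal $\ln\hat\sigma_n^2\mp(k+K+o(1))(\ln n)/n$, respectively. Finally, $\ln|\mathbf J_n|=k\ln n+O(1)$. □

## 3. LARGE-SAMPLE BEHAVIOR

This section does not assume (1). Let $u_1,\ldots,u_q$ be the unit-variance residuals of the regressions in $G$, and put

$$K(G)=\sum_jK(j,\gamma_j(G)),\qquad \Psi(G)=\sum_j\kappa(u_j).$$

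We say that $G$ *fits* if its residuals are uncorrelated. In that case $N(0,\boldsymbol\Sigma)$ satisfies every conditional independence entailed by $G$.

An edge $a\to b$ is *covered* if $\gamma_b(G)=\gamma_a(G)\cup\{a\}$. Chickering [13] showed that two DAGs are equivalent exactly when successive reversals of covered edges lead from one to the other. The sequence can be chosen to reverse only the edges on which the two graphs differ, each once.

**Lemma 1** *(a) Reversing a covered edge preserves* $\mathrm{BIC}(G)$*, the quantity $K(G)+\frac12\Psi(G)$, and the property of fitting.*

*(b) If $G$ fits, adding an edge without creating a cycle leaves every residual unchanged, and adds $C(u,v)$ to $K(G)$ for some orthonormal pair $u,v$.*

*Proof.* (a) Let the edge be $a\to b$ and let $S=\gamma_a(G)$. Only the regressions of $a$ and $b$ change. The product of their sample residual variances is $|\hat{\boldsymbol\Sigma}_{S\cup\{a,b\}}|/|\hat{\boldsymbol\Sigma}_S|$ in either direction, where $\hat{\boldsymbol\Sigma}$ is the sample covariance matrix. This settles BIC.

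In either direction, $u_a,u_b$ form an orthonormal basis of the orthogonal complement of $H_S$ in $H_{S\cup\{a,b\}}$. So fitting is preserved, and so is the random variable $w=u_a^2+u_b^2$. Let $\ell=\sum v_i^2$ for an orthonormal basis of $H_S$. By (2), the two vertices contribute

$$E[w\ell]-2|S|+Eu_a^2u_b^2-1+\tfrac12(Eu_a^4+Eu_b^4)-3=E[w\ell]+\tfrac12Ew^2-2|S|-4$$

to $K+\frac12\Psi$, and this does not depend on the direction.

(b) Let the new edge be $i\to j$. Then $Z_i-EZ_i$ is a combination of the residuals of $i$ and its ancestors, and $j$ is not among these vertices. Thus $u_j$ is already orthogonal to it and does not change. The sum (2) gains one term. □

**Theorem 1** *Put $L_n=\frac{n-m}2\ln|2\pi e\hat{\boldsymbol\Sigma}|+q\ln n$. Almost surely, the following hold.*

*(a) If $G$ does not fit, $(\mathrm{SNLS}(G)-L_n)/n$ has a positive limit. If $G$ fits,*

$$\mathrm{SNLS}(G)=L_n+\tfrac12\big(|G|-K(G)\big)\ln n+o(\ln n). \tag{3}$$

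*(b) If $G$ and $G'$ are equivalent, whether or not they fit,*

$$\mathrm{SNLS}(G)-\mathrm{SNLS}(G')=\tfrac14\big(\Psi(G)-\Psi(G')\big)\ln n+o(\ln n). \tag{4}$$

*The same statements hold for PLS with the signs of $K$ and $\Psi$ reversed.*

*Proof.* Let $\hat{\mathbf R}$ be the correlation matrix of the sample residuals of $G$. The linear map from centred variables to unscaled residuals has determinant one, so

$$\mathrm{BIC}(G)=L_n-\tfrac{n-m}2\ln|\hat{\mathbf R}|+\tfrac12|G|\ln n .$$

The matrix $\hat{\mathbf R}$ is a smooth function of $\hat{\boldsymbol\Sigma}$. If $G$ does not fit, its limit has determinant below one, by Hadamard's inequality.

If $G$ fits, the law of the iterated logarithm gives $\|\hat{\mathbf R}-\mathbf I\|^2=O(n^{-1}\ln\ln n)$. Since $\hat{\mathbf R}-\mathbf I$ has zero trace, $n\ln|\hat{\mathbf R}|=O(\ln\ln n)$. Proposition 1 now gives (a). Part (b) follows from Proposition 1, Lemma 1(a) and [13]. □

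Within an equivalence class, then, SNLS minimizes the total kurtosis of the residuals and PLS maximizes it. Total kurtosis is a classical contrast in independent component analysis [14, 15]. Both criteria optimize it although neither computes a fourth moment explicitly.

## 4. CAUSAL CONSISTENCY OF SNLS

Assume (1) from now on. A score $F$ *identifies* $G_*$ if, almost surely,

$$\liminf_{n\to\infty}\frac{F(G)-F(G_*)}{\ln n}>0$$

for every other DAG $G$. The minimizer of $F$ then equals $G_*$ for all large $n$. We speak of identification *within the class* when this is required only for $G\in[G_*]$.

The parameters $(\boldsymbol\beta,\boldsymbol\sigma)$ are *faithful* if $N(0,\boldsymbol\Sigma)$ has no conditional independences beyond those entailed by $G_*$. Faithful parameters form an open set of full measure [16].

Chickering [17, Thm. 4] proved that if every independence entailed by $G$ is entailed by $G_*$, then $G$ can be reached from $G_*$ through a sequence of DAGs by covered edge reversals and edge additions. For faithful parameters this applies to every $G$ that fits. In particular, a fitting graph outside $[G_*]$ has more edges than $G_*$.

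For orthonormal $u=\sum_af_as_a$ and $v=\sum_ag_as_a$, independence gives

$$\kappa(u)=\sum_a\kappa_af_a^4,\qquad C(u,v)=\sum_a\kappa_af_a^2g_a^2. \tag{5}$$

If $G$ fits, then $u_j=\sum_aO_{ja}s_a$ for an orthogonal matrix $\mathbf O$. The extent to which $G$ mixes the noise terms $a$ and $b$ is measured by

$$W_{ab}=\sum_jO_{ja}^2O_{jb}^2\ge0 .$$

This representation of residuals is also used in [9]. Conditions on pairwise sums of kurtoses come from source separation [15], and the permutation argument below comes from [6].

**Lemma 2** *For all parameter values, $G_*$ fits and $K(j,\gamma_j(G_*))=0$ for every $j$. If $G$ is reached from $G_*$ by covered reversals and $r$ additions, then*

$$K(G)=\frac12\sum_{a<b}(\kappa_a+\kappa_b)W_{ab}+\sum_{l=1}^rC_l, \tag{6}$$

*where each $C_l$ equals $C(u,v)$ for some orthonormal pair. If the parameters are faithful, $r=0$ and $G\ne G_*$, then some $W_{ab}$ with $a\neq b$ is positive.*

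*Proof.* The residuals of $G_*$ are the $s_j$, and each is independent of the parents of $j$. This proves the first claim. Lemma 1 then gives

$$K(G)=\tfrac12\big(\Psi(G_*)-\Psi(G)\big)+\sum_lC_l .$$

By (5), $\Psi(G_*)-\Psi(G)=\sum_a\kappa_a(1-\sum_jO_{ja}^4)$. The rows and columns of $\mathbf O$ are unit vectors, so $1-\sum_jO_{ja}^4=\sum_{b\ne a}W_{ab}$. This proves (6).

Suppose that $W_{ab}=0$ for all $a\ne b$. Then $u_j=\pm s_{\pi(j)}$ for a permutation $\pi$. Written in terms of $Z_1,\ldots,Z_q$, the residual $u_j$ involves $Z_j$. Hence $\pi(j)$ is either $j$ or a child of $j$ in $G_*$, and acyclicity forces $\pi$ to be the identity. Faithful coefficients are nonzero, so $G$ contains $G_*$. With $r=0$ the two graphs are equal. □

For example, let $G_*$ have the single edge $a\to b$, let $\rho$ be the correlation of $Z_a$ and $Z_b$, and let $G$ be the reversed graph. Then $W_{ab}=2\rho^2(1-\rho^2)$, so

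$$K(G)=\rho^2(1-\rho^2)(\kappa_a+\kappa_b). \tag{7}$$

At $\rho^2=1/2$, SNLS favors the true direction by $0.3\ln n$ under uniform noise. Under Laplace noise it favors the false direction by $0.75\ln n$.

**Theorem 2** *Fix the laws of $s_1,\ldots,s_q$.*

*(a) SNLS identifies $G_*$, for every DAG $G_*$ and all faithful parameters, if and only if $\kappa_a+\kappa_b<0$ for all $a\ne b$.*

*(b) PLS has this property if and only if $\kappa_a+\kappa_b>0$ for all $a\ne b$.*

*In either case, if some pair satisfies the opposite strict inequality, there is a faithful model in which the criterion almost surely selects a wrong graph for all large $n$.*

*Proof.* Necessity and the last statement follow from (3) and (7). For sufficiency, Theorem 1 lets us restrict attention to a fitting graph $G\ne G_*$. Lemma 2 applies to it with $r=|G|-|G_*|$.

(a) At most one $\kappa_a$ is positive, and it is below $2$ because the others are at least $-2$. In (5), Bessel's inequality gives $f_a^2+g_a^2\le1$, so $f_a^2g_a^2\le1/4$. Hence every $C_l\le1/2$, and

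$$|G|-K(G)-|G_*|\ \ge\ \frac r2-\frac12\sum_{a<b}(\kappa_a+\kappa_b)W_{ab}.$$

The right side is positive if $r>0$. If $r=0$ it is positive by the last part of Lemma 2.

(b) Here

$$|G|+K(G)-|G_*|=\sum_{l=1}^r(1+C_l)+\frac12\sum_{a<b}(\kappa_a+\kappa_b)W_{ab}.$$

Each $1+C_l$ has the form $Eu^2v^2$, which is positive because $Z$ has a density. We conclude as in (a). □

When $\kappa_a+\kappa_b=0$, the two directions in (7) tie at order $\ln n$. We make no claim about the lower-order terms.

For a particular graph, only some pairs matter. Call an edge of $G_*$ *reversible* if it points the other way in some equivalent DAG. Write $a\prec b$ if $G_*$ has a directed path of reversible edges from $a$ to $b$.

**Theorem 3** *Fix $G_*$. If $\kappa_a+\kappa_b<0$ whenever $a\prec b$, then SNLS identifies $G_*$ within its class for all faithful parameters. If $\kappa_a+\kappa_b>0$ for some $a\prec b$, then on a nonempty open set of parameters an equivalent DAG almost surely beats $G_*$ for all large $n$. The same holds for PLS with the inequalities reversed.*

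*Proof.* Let $T$ be a connected component of the graph formed by the reversible edges. We use the following facts from the characterization of equivalence classes in [18, Sec. 4].

- Every edge inside $T$ is reversible, and no member of $[G_*]$ has a v-structure inside $T$.
- All vertices of $T$ have the same set $P$ of parents outside $T$. This set is common to all members and contains no descendant of $T$.
- For each $b\in T$ there is a member in which $b$ has no parent in $T$.

For $c\in T$, the set $\{a:a\preceq c\}$ is totally ordered by $\prec$. Indeed, the parents of $c$ in $T$, if there are any, form a clique. If $c'$ is its last vertex in $G_*$, then $\{a:a\prec c\}=\{a:a\preceq c'\}$, and induction applies.

Take $G\in[G_*]$ and $j\in T$. The set $Q=\{j\}\cup(\gamma_j(G)\cap T)$ is a clique. Let $c$ be its last vertex in $G_*$. The residual $u_j$ lies in $H_{Q\cup P}$ and is orthogonal to $H_P$. For $i\in T$, equation (1) shows that the component of $Z_i-EZ_i$ orthogonal to $H_P$ involves only the $s_a$ with $a\preceq i$. So $u_j$ involves only the $s_a$ with $a\preceq c$.

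It follows that $W_{ab}=0$ unless $a$ and $b$ are comparable under $\prec$. Lemma 2 and (3) give the first assertion.

Now let $a\prec b$, and take a shortest directed path $a=a_0\to\cdots\to a_d=b$ of reversible edges. It has no chords. Choose $G\in[G_*]$ in which $b$ has no parent in its component. Since there is no v-structure inside that component, $G$ reverses the entire path.

Set the coefficients on the path to one and all others to zero. Set $\sigma_j=\eta$ at the interior vertices of the path and $\sigma_j=1$ elsewhere. The reversed path alone fits, so $G$ has the same residuals as it does, by Lemma 1(b). As $\eta\to0$,

$$u_b\to\frac{s_a+s_b}{\sqrt2},\qquad u_{a_{d-1}}\to\frac{s_a-s_b}{\sqrt2},\qquad u_{a_i}\to-s_{a_{i+1}}\quad(i\le d-2),$$

while $u_j=s_j$ off the path. By (6), $K(G)\to(\kappa_a+\kappa_b)/4$. Since $K(G)$ is continuous in the parameters, it has the sign of $\kappa_a+\kappa_b$ on an open set, and (3) applies. □

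## 5. INCONSISTENCY AND A REMEDY

For faithful parameters, BIC eventually selects a member of $[G_*]$ under every noise law considered here. SNLS can lose even this guarantee, because one spurious edge may permit many reversals at once. The kurtosis at which this becomes possible is $(2+o(1))/q$.

**Theorem 4** *Suppose that $\kappa_1=\cdots=\kappa_q=\kappa>0$. The following hold almost surely for all large $n$.*

*(a) For all faithful parameters, every other member of $[G_*]$ has a smaller SNLS score than $G_*$.*

*(b) If $\kappa<2/(q-1)$, then for all faithful parameters SNLS selects a member of $[G_*]$.*

*(c) If $q\ge6$ and $\kappa>2/(q-5)$, there are a DAG $G_*$ and a nonempty open set of faithful parameters for which SNLS selects a graph outside $[G_*]$.*

*Proof.* Part (a) follows from Lemma 2 and (3).

In a complete DAG, the residuals preceding a vertex form an orthonormal basis for the span of its parents. By (2) and (5), such a graph has

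$$K=\sum_{i<j}C(u_i,u_j)=\frac\kappa2\Big(q-\sum_{j,a}O_{ja}^4\Big). \tag{8}$$

(b) Extend a fitting graph $G$ to a complete one. By Lemma 1(b) and (5), this does not decrease $K$. Since $\sum_{j,a}O_{ja}^4\ge1$, we get $K(G)\le\kappa(q-1)/2<1$. If $G\notin[G_*]$, then $|G|\ge|G_*|+1$, and $G$ loses to $G_*$ by (3).

(c) Let $h=\lfloor q/2\rfloor$, $A=\{1,\ldots,h\}$ and $B=\{h+1,\ldots,q\}$. Let $G_*$ contain every edge $i\to j$ with $i<j$, except $h-1\to h$.

In each member of $[G_*]$, all edges between $A$ and $B$ point into $B$. To see this, note that $h-1\to j\leftarrow h$ is a v-structure for every $j\in B$. An edge $j\to i$ with $i\le h-2$ would then force $h-1\to i\leftarrow h$ by acyclicity, and $G_*$ has no such v-structure.

Let $\mathbf D$ be an orthogonal $h\times h$ matrix with all $D_{ij}^2\le2/h$, such as that of the discrete cosine transform. Then $\sum D_{ij}^4\le2$. With $B_0=\{h+1,\ldots,2h\}$, consider the parameter value

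$$Z_A=s_A,\qquad Z_{B_0}=\lambda\mathbf Ds_A+s_{B_0},$$

and $Z_q=s_q$ if $q$ is odd. The graph of all edges from $A$ to $B$ fits, with residuals $s_j$. Every $G\in[G_*]$ contains it, so $K(G)=0$ by Lemma 1(b) and (6).

Let $G_c$ be a complete DAG that places $B$ before $A$. Its residuals are

$$u_{B_0}=\frac{\lambda\mathbf Ds_A+s_{B_0}}{\sqrt{1+\lambda^2}},\qquad u_A=\frac{s_A-\lambda\mathbf D's_{B_0}}{\sqrt{1+\lambda^2}},$$

and $u_q=s_q$ if $q$ is odd. As $\lambda\to\infty$,

$$\sum_{j,a}O_{ja}^4\to2\sum_{i,j}D_{ij}^4+q-2h\le5 .$$

By (8), $K(G_c)>1$ for large $\lambda$. As $G_c$ has only one extra edge,

$$|G_c|-K(G_c)<|G|-K(G)\quad\text{for all }G\in[G_*].$$

These finitely many strict inequalities persist in a neighborhood of the chosen parameter value, and that neighborhood contains an open set of faithful parameters. Equation (3) finishes the proof. □

SNLS and PLS depart from BIC in opposite directions, and they are computed by the same recursion. This suggests charging each variable the larger of its two scores:

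$$\mathrm M(G)=\sum_j\max\{\mathrm{SNLS}(j,\gamma_j(G)),\ \mathrm{PLS}(j,\gamma_j(G))\}.$$

The resulting criterion keeps the guarantee of BIC and needs no knowledge of the signs of the kurtoses.

**Theorem 5** *For all faithful parameters, the minimizer of $\mathrm M$ almost surely lies in $[G_*]$ for all large $n$. Moreover, $\mathrm M$ identifies $G_*$ for Lebesgue-almost all parameters if and only if $\kappa_a+\kappa_b\ne0$ for every covered edge $a\to b$ of $G_*$.*

*Proof.* As in Theorem 1, graphs that do not fit lose at order $n$, and fitting graphs satisfy

$$\mathrm M(G)=L_n+\frac12\Big(|G|+\sum_j|K(j,\gamma_j(G))|\Big)\ln n+o(\ln n).$$

The bracket equals $|G_*|$ at $G_*$ and is at least $|G_*|+1$ outside $[G_*]$. This proves the first claim.

Assume the kurtosis condition, and let $G\in[G_*]$ with $G\ne G_*$. By [13], some covered edge $a\to b$ of $G_*$ is reversed in $G$. Take a parameter value at which $\beta_{ba}$ is the only nonzero coefficient. There $G$ contains the fitting one-edge graph $b\to a$. By Lemma 1(b) and (6), $K(G)$ is given by (7), and so it is nonzero.

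Now $K(G)$ is a rational function of the parameters, so it is nonzero almost everywhere. Since $\sum_j|K(j,\gamma_j(G))|\ge|K(G)|$, identification follows.

Conversely, suppose that a covered edge $a\to b$ has $\kappa_a+\kappa_b=0$, and reverse it. The new residuals $u_a,u_b$ form an orthonormal basis for the span of $s_a,s_b$, so they are independent of the common parents. By (5), $C(u_a,u_b)$ is a multiple of $\kappa_a+\kappa_b$ and vanishes. Every $K(j,\gamma_j(G))$ is therefore zero, and the two graphs tie at order $\ln n$ for all parameter values. □

The margins between equivalent graphs grow only logarithmically. These theorems determine what the criteria select in the limit, and we do not claim that they are as efficient in small samples as the methods of [6]–[9].
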